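# Optimal Rates for Averages of Solutions of Semilinear Elliptic Equations from Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a weighted average of the solution of $-\Delta u+f(u)=g$ can be computed from exact values of $g$ at $n$ independent uniform points, which are the data of the Deep Ritz method. The domain is bounded and Lipschitz, of dimension $d\ge5$, with homogeneous Dirichlet or Robin conditions. The function $f$ is non-decreasing and Lipschitz, and $g$ ranges over a sufficiently large ball of $L^p$, $p\ge2$. For affine $f$ the optimal worst-case error has order $n^{-1/2}$. We prove that for every other $f$, every method has worst-case error at least $cn^{-8/d}$. If moreover $f$ has four bounded derivatives outside a bounded interval, and $\alpha$ is its Hölder index, the optimal exponent is exactly $\min\{1/2,\,2\alpha/d,\,2p/d,\,8/d\}$. The upper bounds count samples only and are attained by a bias-corrected estimator.

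**AMS subject classifications:** 35J61, 62G05, 65C05, 65N15

**Key words:** Semilinear elliptic equations, Deep Ritz method, minimax lower bound, curse of dimensionality.

## 1. Introduction

Monte Carlo sampling is attractive for high-dimensional partial differential equations because its exponent $1/2$ does not depend on the dimension. The Deep Ritz method (DRM) [10] uses it to discretize the energy, which is then minimized over neural networks. Convergence rates for linear equations are given in [9,16,20]. Chen, Jiao, Lu, Song, Wang and Yang [6] treat $-\Delta u+f(u)=g$ with $f$ increasing and Lipschitz, assuming only $g\in L^p$. For the Robin problem they state an $H^1$ rate with exponent $(p-1)/(2(3dp-2d-p+1))$. They also report accurate ten-dimensional computations with the sigmoid nonlinearity, measured in $L^2$, as evidence against the curse of dimensionality.

In $H^1$, even linear equations force a dependence on $d$. Lu, Chen, Lu, Ying and Blanchet [16] prove the lower bound $n^{-1/d}$ for $H^2$ solutions and noisy samples, and Heinrich [11] studies the linear problem with exact samples. That obstruction comes from the norm: an average of the solution of a linear equation can be computed with error $O(n^{-1/2})$ in every dimension. One may therefore hope that the results of [6] have a dimension-free version in a sufficiently weak norm.

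We show that this is impossible unless $f$ is affine, and we determine what replaces the exponent $1/2$. Let $d\ge5$, let the boundary data vanish, and let $g$ range over a large ball of $L^p$. For each non-affine, non-decreasing Lipschitz $f$ that is regular at infinity (Definition 2.2), the best exponent for a single average of the solution is
$$\min\Big\{\frac12,\ \frac{2\alpha(f)}d,\ \frac{2p}d,\ \frac8d\Big\},$$
where $\alpha(f)$ is the Hölder index of $f$. For the sigmoid and bounded sources, the Monte Carlo rate is attainable exactly up to dimension $16$.

The reason for the barrier $8/d$ is as follows. An oscillation of $g$ on the length scale $\rho$ produces an oscillation of $u$ of height $\rho^2$. A linear equation averages it away, whereas a curved $f$ converts it into a shift of order $\rho^4$. Such an oscillation can be hidden until two sample points fall within distance about $\rho$, which takes $n\approx\rho^{-d/2}$ points.

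Our tools come from the estimation of nonlinear functionals. Lower bounds for smooth integral functionals are due to [3,4], and moment matching for nonsmooth ones to [5,15]. Random signs on small cells go back to Bakhvalov, see [17]. Cubic corrections, hyperbolic truncation, and Taylor expansion with sample splitting appear in [13], [18] and [14], respectively. Debiasing has recently been used for PDE parameters and neural operators [1,12], with other observation models.

Two additional difficulties arise here. In the lower bounds, the functional is defined only implicitly, and the effect to be isolated is much smaller than the perturbation causing it. We therefore prescribe the solution and arrange that the source is a polynomial in the hidden variables. In the upper bounds, the unbiased estimator of $(-\Delta)^{-1}g$ is not square integrable, and $g$ has only $p$ moments.

Section 2 fixes the problem and the notation. Section 3 constructs the estimator and decomposes its error. Section 4 states the main theorems and then proves them. Examples are given in Section 5 and a discussion in Section 6. Three lemmas are proved in Appendix A.

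## 2. Preliminaries and notations

We study the weak solution $u_g$ of
$$\begin{cases}-\Delta u+f(u)=g&\text{in }\Omega,\\[2pt] u+\dfrac1\varepsilon\dfrac{\partial u}{\partial\mathbf n}=0&\text{on }\partial\Omega,\end{cases}\tag{2.1}$$
and the average $Q(g)=\int_\Omega\psi u_g\,dx$. Here $\varepsilon\in(0,\infty]$ is fixed, and $\varepsilon=\infty$ means the Dirichlet condition.

**Assumption 2.1.**

- $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain and $d\ge5$.
- $f$ is non-decreasing and Lipschitz on $\mathbb R$, with constant $L$.
- $2\le p\le\infty$ and $R>0$.
- $\psi\in L^\infty(\Omega)$ is non-negative and not zero.

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Constants $c,C>0$ may depend on all the fixed data, but not on $n$ or on $g$ with $\|g\|_p\le R$.

**Definition 2.1.** Let $X_1,\dots,X_n$ be i.i.d. uniform on $\Omega$. The minimax error is
$$\mathcal R_n=\inf_{\widehat Q}\ \sup_{\|g\|_p\le R}\mathbb E\,|\widehat Q-Q(g)|,$$
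where $\widehat Q$ ranges over all measurable, possibly randomized, functions of $(X_l,g(X_l))_{l\le n}$.

**Definition 2.2.** For $q\ge1$ put $j=\lceil q\rceil-1$. A Lipschitz function $f$ belongs to $\mathcal C^q$ if $f',\dots,f^{(j)}$ are bounded and $f^{(j)}$ is uniformly Hölder continuous with exponent $q-j$. Its *Hölder index* is $\alpha(f)=\sup\{q:f\in\mathcal C^q\}\in[1,\infty]$. We call $f$ *regular at infinity* if, outside some compact interval, it has bounded derivatives of orders one to four.

Let $A$ be $-\Delta$ with the boundary condition of (2.1). Its inverse $G$ is compact on $L^2$ and has a symmetric kernel with
$$0\le G(x,y)\le C|x-y|^{2-d}.\tag{2.2}$$
This follows by integrating the heat kernel, which is at most $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$ for $t\le1$ (see [7]) and decays exponentially for $t\ge1$.

For measurable $b:\Omega\to[0,L]$, put $G^b=(A+b)^{-1}$ and $z_b=G^b\psi$. Fix a closed cube $B\subset\Omega$.

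**Proposition 2.1.** *The following hold with constants independent of $b$ and of $r\in[1,\infty]$.*

(i) *$G^b$ is symmetric, preserves positivity, and is bounded on $L^r$.*

(ii) *$z_b\ge z_*>0$ on $B$, and $\|z_b\|_{W^{1,\infty}(B)}\le C$.*

(iii) *For $g,g'\in L^2$ there is $b$ with $Q(g)-Q(g')=\int z_b(g-g')$.*

(iv) *For $w\in L^2$, the equation $u+Gf(u)=w$ has a unique solution $U(w)\in L^2$. Moreover $u_g=U(Gg)$ and $\|U(w)-U(w')\|_r\le C\|w-w'\|_r$.*

*Proof.* The weak maximum principle gives $0\le G^Lv\le G^bv\le Gv$ for $v\ge0$. With (2.2) this proves (i). The strong maximum principle gives $z_L>0$ in $\Omega$. Since $z_b$ and $\Delta z_b$ are uniformly bounded, the interior gradient estimate completes (ii).

For (iii), subtract the two equations and let $b$ be the difference quotient of $f$ between $u_g$ and $u_{g'}$.

For (iv), the function $y=u-w$ must solve $Ay+f(w+y)=0$. This is the Euler equation of a strictly convex coercive energy. Subtracting two such equations gives $U(w)-U(w')=(\mathrm{Id}-G^bb)(w-w')$, again with a difference quotient $b$. □

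## 3. Model construction

In this section we assume
$$1\le q\le\min\{p,4,d/4\},\qquad f\in\mathcal C^q.\tag{3.1}$$
Put $\Phi(w)=\int\psi U(w)$, so that $Q(g)=\Phi(Gg)$. We expand $\Phi$ about a first approximation of $Gg$.

**Lemma 3.1.** *For every $w\in L^2$ there are $m$-linear forms $T_m$, for integers $1\le m<q$, such that*
$$|T_m(v_1,\dots,v_m)|\le C\prod_i\|v_i\|_{r_i}\quad\text{whenever }\sum_i\frac1{r_i}\le1,\tag{3.2}$$
$$\Big|\Phi(w+\xi)-\Phi(w)-\sum_{1\le m<q}T_m(\xi,\dots,\xi)\Big|\le C\|\xi\|_q^q\quad\text{for }\xi\in L^2\cap L^q.\tag{3.3}$$
*The constant does not depend on $w$.*

Explicit formulas and the proof are in Appendix A.

We use $4n$ samples, in four batches of size $n$. If $q>3$, let $K=n^{1/(2q-2)}$ and $g_K=\max\{-K,\min\{g,K\}\}$, a two-sided version of the truncation in [6]. Otherwise let $g_K=g$. Define
$$\mu^i=\frac{|\Omega|}n\sum_{X\text{ in batch }i}g_K(X)\delta_X,\qquad i=0,1,2,3.$$

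Let $k_j=2^jn$ and $\rho_j=k_j^{-1/d}$ for $j\ge0$, and let $\rho_{-1}=\infty$. Split $G=\sum_{j\ge0}G_j$, where
$$G_j(x,y)=G(x,y)\mathbf 1\{\rho_j<|x-y|\le\rho_{j-1}\}.$$
The first approximation is $\widehat w=G_0\mu^0$, and the forms $T_m$ are taken at $\widehat w$. The residual $\xi=Gg_K-\widehat w$ is the sum of
$$\xi_0=G_0g_K-\widehat w,\qquad \xi_j=G_jg_K\quad(j\ge1).$$
For $i\ge1$ put $\zeta^i_j=G_j(\mu^i-g_K)$. Then $\widehat\xi^i_j=\xi_j+\zeta^i_j$ depends on $g$ only through the data.

For an integer $2\le m<q$ and $\mathbf j\in\mathbb N_0^m$, set
$$\kappa=k_{j_1}\cdots k_{j_m},\qquad \lambda=2^{\max_ij_i-\min_ij_i},\qquad \tau=\min\Big\{\frac12-\frac1q,\frac16\Big\}>0.$$
The set $\Lambda_m=\{\mathbf j:\kappa\le n^q\lambda^\tau\}$ is finite, because $\lambda\le\kappa$. Since $m\le3$,
$$\text{at most }C(1+\log\lambda)\text{ indices }\mathbf j\text{ have given values of }\kappa\text{ and }\lambda.\tag{3.4}$$
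Our estimator is
$$\widehat Q=\Phi(\widehat w)+T_1(G\mu^1-\widehat w)+\sum_{2\le m<q}\ \sum_{\mathbf j\in\Lambda_m}T_m\big(\widehat\xi^1_{j_1},\dots,\widehat\xi^m_{j_m}\big).\tag{3.5}$$
For $q=1$ only the first term is kept. Let $\widetilde Q$ be the same expression with $Gg_K$ in place of $G\mu^1$ and $\xi_j$ in place of $\widehat\xi^i_j$.

**Lemma 3.2.** *We have*
$$\mathbb E|\widehat Q-Q(g)|\le\underbrace{\mathbb E|\widetilde Q-Q(g_K)|}_{\mathcal E_{app}}+\underbrace{\mathbb E|\widehat Q-\widetilde Q|}_{\mathcal E_{sta}}+Cn^{-1/2}.$$

*Proof.* Use the triangle inequality. If $q>3$, Proposition 2.1(iii) gives
$$|Q(g)-Q(g_K)|\le C\|g-g_K\|_1\le CK^{1-q}\|g\|_q^q\le Cn^{-1/2}.\qquad\square$$

## 4. Main results

### 4.1. Main theorems

**Theorem 4.1.** *Let Assumption 2.1 hold. There is $R_0=R_0(\Omega,f)$ such that the following hold for $R\ge R_0$ and every $\delta>0$.*

(i) *$\mathcal R_n\ge cn^{-1/2}$.*

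(ii) *If $f$ is not affine, then $\mathcal R_n\ge cn^{-8/d}$ for all large $n$.*

(iii) *If $f$ is not affine and $p<\infty$, then $\mathcal R_n\ge c_\delta n^{-2p/d-\delta}$ for all large $n$.*

(iv) *If $f$ is regular at infinity and $\alpha(f)<\infty$, then $\mathcal R_n\ge c_\delta n^{-2\alpha(f)/d-\delta}$ for infinitely many $n$.*

*The same bounds hold if the points are i.i.d. with any density, which may depend on $n$ but not on $g$.*

The proof occupies Section 4.2.

**Theorem 4.2.** *Under Assumption 2.1 and condition (3.1), we have $\mathcal R_n\le Cn^{-2q/d}$.*

*Proof.* Combine Lemma 3.2 with Theorems 4.3 and 4.4 below, and note that $2q/d\le1/2$. This bounds $\mathcal R_{4n}$, and $\mathcal R_n$ is non-increasing. □

**Corollary 4.1.** *Let Assumption 2.1 hold and let $R\ge R_0$. If $f$ is affine, then $\mathcal R_n\asymp n^{-1/2}$. If $f$ is not affine and is regular at infinity, then*
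$$\sup\{\gamma:\mathcal R_n=O(n^{-\gamma})\}=\min\Big\{\frac12,\frac{2\alpha(f)}d,\frac{2p}d,\frac8d\Big\}.$$
*If $f\in\mathcal C^4$ is not affine and $p\ge4$, then $\mathcal R_n\asymp n^{-\min\{1/2,\,8/d\}}$.*

*Proof.* For affine $f$ with slope $b$ we have $Q(g)=Q(0)+\int z_bg$, and a sample mean has error $O(n^{-1/2})$. The rest follows from the two theorems. □

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, let $\widehat u$ be any approximation computed from the $n$ samples. The lower bounds of that theorem hold for $\sup_{\|g\|_p\le R}\mathbb E\|\widehat u-u_g\|$ in each of the norms $H^1$, $L^r$ and $H^{-s}$, where $r\ge1$ and $s\ge0$.*

*Proof.* Take $\psi\in C_c^\infty(\Omega)$ and $\widehat Q=\int\psi\widehat u$. □

This covers the DRM with any architecture, norm constraint, penalty, truncation and optimizer. It also covers resampling during training, if $n$ counts all interior points drawn.

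### 4.2. Lower bounds

The points may have any density in this subsection. We first observe that exact samples of a rough source can imitate noisy samples.

Let $V>0$ be bounded and measurable, with $\|V\|_p\le R$. For $|g|\le V$, the *noisy model* consists of $n$ independent pairs $(X_l,Y_l)$ with $Y_l\in\{\pm V(X_l)\}$ and $\mathbb E[Y_l\mid X_l]=g(X_l)$.

**Lemma 4.1.** *$\mathcal R_n$ is at least the minimax error for $Q$ over $\{g:|g|\le V\}$ in the noisy model.*

The proof is in Appendix A.

We use the standard two-prior argument. Suppose two priors on $g$ give data laws within total variation distance $1/2$. Suppose also that, for some numbers $\bar Q$ and $h>0$,
$$\mathbb P_1\big(|Q(g)-\bar Q|\le h\big)\ge\tfrac78,\qquad \mathbb P_0\big(|Q(g)-\bar Q|\ge5h\big)\ge\tfrac78.\tag{4.1}$$
The event $E=\{|\widehat Q-\bar Q|\ge3h\}$ satisfies $\mathbb P_1(E)+\mathbb P_0(E^c)\ge1/2$. Hence, under one of the priors, the error is at least $2h$ with probability at least $1/8$. The minimax error is therefore at least $h/4$.

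Now let $f$ be non-affine. A globally Lipschitz polynomial is affine, so there is a compact interval $I$ on which $f$ is not a polynomial. If $f$ is regular at infinity, enlarge $I$ so that its interior contains the interval of Definition 2.2. Define
$$\mathsf D^M_af(t)=\sum_{j=0}^M(-1)^{M-j}\binom Mjf(t+ja),$$
$$\omega_M(s)=\max\big\{|\mathsf D_a^Mf(t)|:\ 0\le a\le s,\ [t,t+Ma]\subset I\big\}.$$
Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $B$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\phi=1$ on a set of measure at least $3/4$.

Fix integers $m\ge2$, $\ell\ge1$ and $M>\ell(m-1)$. Let $k$ be the least $d$-th power of an integer with $k\ge4n^{m/(m-1)}$. Cut $B$ into $k$ equal cubes. Their side is
$$\rho\asymp n^{-\frac m{(m-1)d}}.\tag{4.2}$$

**Lemma 4.2.** *Let $s>0$ and an integer $1\le N\le k/2$ depend on $n$. Put $\eta=N\rho^d$ and $\omega=\omega_M(s)$, and let $(t,a)$ attain this maximum. Let $P$ be the best uniform approximation of $f$ on $[t,t+Ma]$ of degree at most $\ell$, with error $e_*$. Suppose that along a sequence of $n$,*
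$$M\|\Delta\phi\|_\infty\,s\rho^{-2}\eta^{1/p}\le1,\qquad e_*N^{-1/(d+2)}+sN^{-1/2}=o(\omega).\tag{4.3}$$
*If $R\ge R_0(\Omega,f)$, then $\mathcal R_n\ge c\eta\omega$ for all large $n$ in that sequence, where $c$ may depend on $M$.*

*Proof.* **Step 1: the priors.** At least half of the $k$ cubes have sampling probability at most $2/k$. Choose $N$ of these, $B_1,\dots,B_N$, and let $\phi_i$ be $\phi$ translated and dilated to $B_i$.

Under prior $\nu\in\{0,1\}$, let $\theta_1,\dots,\theta_N$ be independent. Each takes the value $j\in\{0,\dots,M\}$ with probability $2^{1-M}\binom Mj$ if $M-j\equiv\nu\pmod2$, and with probability zero otherwise. For every function $\varphi$,
$$\mathbb E_0\varphi(\theta_i)-\mathbb E_1\varphi(\theta_i)=2^{1-M}\mathsf D_1^M\varphi(0).\tag{4.4}$$
In particular, the moments of order less than $M$ agree.

**Step 2: the sources.** Put
$$u^\theta=t\chi+a\sum_i\theta_i\phi_i,\qquad r^\theta=\mathbf 1_{\bigcup B_i}\,(f-P)(u^\theta),$$
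$$g^\theta=-\Delta u^\theta+f(u^\theta)-r^\theta+\mathbb E_1r^\theta.$$
On $B_i$ we have
$$g^\theta=-a\theta_i\Delta\phi_i+P(t+a\theta_i\phi_i)+\mathbb E_1r^\theta,$$
which is a polynomial of degree at most $\ell$ in $\theta_i$ alone. Outside the chosen cubes, $g^\theta$ does not depend on $\theta$.

On $B$, the function $u^\theta$ takes values in $I$. Also $|r^\theta|\le e_*\le L|I|$. Hence
$$|g^\theta|\le V:=C_0+M\|\Delta\phi\|_\infty\,s\rho^{-2}\mathbf 1_{\bigcup B_i},$$
where $C_0\ge1$ depends only on $\Omega$ and $f$. By (4.3), $\|V\|_p\le R_0:=C_0\max\{1,|\Omega|\}+1$. We work in the noisy model with this $V$.

**Step 3: the data laws are close.** Given the points, a pattern of signs has probability
$$\prod_l\tfrac12\big(1\pm g^\theta(X_l)/V(X_l)\big).$$
If each $B_i$ contains fewer than $m$ points, this has degree at most $\ell(m-1)<M$ in each $\theta_i$. Its means under the two priors then coincide. So the total variation distance is at most the probability that some $B_i$ contains at least $m$ points, which is at most
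$$\frac k2\Big(\frac{2n}k\Big)^m\le2^{1-m}\le\frac12.$$

**Step 4: the averages are separated.** The function $u^\theta$ has compact support and solves (2.1) with source $g^\theta+r^\theta-\mathbb E_1r^\theta$. Let $\bar Q$ be the mean of $\int\psi u^\theta$. It is the same under both priors, since $M\ge2$. Proposition 2.1(iii) gives, for either $\nu$,
$$Q(g^\theta)-\bar Q=\Big(\int\psi u^\theta-\bar Q\Big)-\int z\,(r^\theta-\mathbb E_\nu r^\theta)-\int z\,(\mathbb E_\nu r^\theta-\mathbb E_1r^\theta).\tag{4.5}$$
Here $z=z_b$ depends on $\theta$, but always satisfies Proposition 2.1(ii). By independence, the first term has standard deviation at most $Cs\eta N^{-1/2}$.

For the second term, cut $B$ into $J^d$ equal blocks, where $J=\lceil N^{1/(d+2)}\rceil$. Assign each $B_i$ to a block containing its center. On each $B_i$, replace $z$ by its value at the center of that block. Since $\rho\le C/J$, this costs at most $Ce_*\eta/J$. What remains is at most
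$$C\sum_{\text{blocks}}\Big|\sum_{i\text{ in the block}}\int_{B_i}(r^\theta-\mathbb E_\nu r^\theta)\Big|.$$
Under prior $\nu$, these integrals are independent, centered, and bounded by $2e_*\rho^d$. By Cauchy–Schwarz, the display has mean at most $Ce_*\rho^d(J^dN)^{1/2}$. So the second term of (4.5) has mean modulus at most $Ce_*\eta N^{-1/(d+2)}$. By (4.3), the first two terms are $o(\eta\omega)$ in probability.

The third term vanishes for $\nu=1$. For $\nu=0$, (4.4) and $\ell<M$ give
$$\mathbb E_0r^\theta(x)-\mathbb E_1r^\theta(x)=2^{1-M}\mathsf D^M_{a\phi_i(x)}f(t),\qquad x\in B_i.$$
By the choice of $(t,a)$, this has modulus at most $2^{1-M}\omega$. On three quarters of each $B_i$ it attains that modulus, with one fixed sign. Its mean over $B_i$ is thus independent of $i$ and has modulus at least $2^{-M}\omega$. Hence the third term has modulus at least $2^{-M}(z_*-C\rho)\eta\omega$.

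For large $n$, (4.1) therefore holds with $h=2^{-M}z_*\eta\omega/10$. Lemma 4.1 completes the proof. □

*Proof of Theorem 4.1.* (i) Take $V=1$, which only requires $R\ge\max\{1,|\Omega|\}$. Compare the constant sources $0$ and $\frac12n^{-1/2}$. The Kullback–Leibler divergence of the second noisy data law from the first is at most $1/4$, so the total variation distance is less than $1/2$. By Proposition 2.1, the values of $Q$ differ by at least $\frac12z_*|B|n^{-1/2}$. Apply Lemma 4.1 and the two-prior argument.

(ii) In Lemma 4.2 take $m=M=2$, $\ell=1$, $N=\lfloor k/2\rfloor$ and $s=c_1\rho^2$. A small constant $c_1$ ensures the first condition of (4.3).

Whitney's inequality bounds the error of best affine approximation on an interval by a constant times the largest second difference there [8]. Thus $e_*\le C\omega$. Also $\omega_2(js)\le j^2\omega_2(s)$ for positive integers $j$, and $\omega_2(|I|)>0$. Thus $\omega\ge cs^2$.

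Since $d\ge5$, we have $sN^{-1/2}\asymp\rho^{2+d/2}=o(\rho^4)$. So (4.3) holds, and $\mathcal R_n\ge c\rho^4\asymp n^{-8/d}$.

(iii) By (i) we may assume $p<d/4$. Take $M=m$, $\ell=1$, $s=|I|$ and $N=\lfloor c_1\rho^{2p-d}\rfloor$, with $c_1$ small enough for the first condition of (4.3). Then $N\to\infty$, and $N\le k/2$ for large $n$. The numbers $e_*$, $s$ and $\omega$ do not depend on $n$, and $\omega>0$ because $f$ is not a polynomial on $I$. So $\mathcal R_n\ge c\rho^{2p}$. Choose $m$ large in (4.2).

(iv) Write $\alpha=\alpha(f)$. Since $\alpha<\infty$, the function $f$ is not affine. By (i) and (ii) we may assume $\alpha<\min\{4,d/4\}$. Choose a non-integer $\beta$ with
$$\alpha<\beta<\min\{4,\ d/4,\ \alpha+1/3\}.$$
Take $\ell=3$, $M=3m$, $N=\lfloor k/2\rfloor$ and $s=s_n=c_1\rho^2$, with $c_1$ small.

We claim that $\omega_M(s_n)\ge s_n^\beta$ for infinitely many $n$. Otherwise $\omega_M(s)=O(s^\beta)$ as $s\to0$, because $s_n/s_{n+1}$ is bounded. For non-integer $\beta<M$, this condition characterizes Hölder regularity of order $\beta$ on $I$ [8, Chapter 2]. Regularity at infinity then gives $f\in\mathcal C^\beta$, a contradiction.

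On the other hand, $f\in\mathcal C^{\max\{1,\beta-1/3\}}$, so Taylor's theorem gives $e_*\le Cs^{\beta-1/3}$. Along the sequence from the claim,
$$\frac{e_*N^{-1/(d+2)}+sN^{-1/2}}\omega\le C\rho^{\frac d{d+2}-\frac23}+C\rho^{2-2\beta+\frac d2}\longrightarrow0.$$
Hence $\mathcal R_n\ge c\rho^{2\beta}$ infinitely often. Choose $\beta$ close to $\alpha$ and $m$ large. □

### 4.3. Approximation error

We return to uniform samples and to the notation of Section 3.

**Lemma 4.3.** (i) *If $\vartheta=1/r_1-1/r_2\in[0,1/2]$, then*
$$\|G_j\|_{L^{r_1}\to L^{r_2}}\le Ck_j^{\vartheta-2/d}\quad(j\ge1),\qquad \|G_0\|_{L^{r_1}\to L^{r_2}}\le C\big(\log(2n)+n^{\vartheta-2/d}\big).$$
(ii) *Let $j\ge0$ and $2\le s<\infty$. If $\mu$ is formed like $\mu^0$, but from $k_j$ samples, then*
$$\big(\mathbb E\|G_j(\mu-g_K)\|_s^s\big)^{1/s}\le C\|g_K\|_s\,k_j^{-2/d}.$$

The proof is in Appendix A. Using (ii) for $j=0$ and (i) for $j\ge1$, we obtain
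$$\big(\mathbb E\|\xi_j\|_s^s\big)^{1/s}\le C\|g_K\|_s\,k_j^{-2/d},\qquad j\ge0.\tag{4.6}$$

**Theorem 4.3.** *Under Assumption 2.1 and (3.1), $\mathcal E_{app}\le Cn^{-2q/d}$.*

*Proof.* Summing (4.6) with $s=\max\{q,2\}\le p$ gives $\mathbb E\|\xi\|_q^q\le Cn^{-2q/d}$. This bounds the remainder in (3.3).

By (3.2), (4.6) and Hölder's inequality, $\mathbb E|T_m(\xi_{j_1},\dots,\xi_{j_m})|\le C\kappa^{-2/d}$. By (3.4), the terms omitted from $\widetilde Q$ contribute at most
$$C\sum_{\mathbf j\notin\Lambda_m}\kappa^{-2/d}\le C\sum_{\lambda=1,2,4,\dots}(1+\log\lambda)(n^q\lambda^\tau)^{-2/d}\le Cn^{-2q/d}.\qquad\square$$

### 4.4. Statistical error

**Theorem 4.4.** *Under Assumption 2.1 and (3.1), $\mathcal E_{sta}\le Cn^{-2q/d}$.*

*Proof.* By (3.2), $T_1$ is integration against a function $v$ with $\|v\|_\infty\le C$. It contributes $\langle Gv,\mu^1-g_K\rangle$, whose mean modulus is at most $Cn^{-1/2}$.

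For $2\le m<q$, substitute $\widehat\xi^i_j=\xi_j+\zeta^i_j$ and expand. We get one term $Z$ for each $\mathbf j\in\Lambda_m$ and each non-empty $S\subset\{1,\dots,m\}$. It is $T_m$ evaluated at $\zeta^i_{j_i}$ in the slots $i\in S$, and at $\xi_{j_i}$ in the others. Let $*\in S$ be a slot for which $j_*$ is largest, and let $S'=S\setminus\{*\}$.

For $m<s\le2m$, put
$$\frac1{r_1}=\frac{m-1}s,\qquad\frac1{r_2}=\frac12-\frac1s,\qquad\vartheta=\frac ms-\frac12.$$
We claim that
$$\mathbb E|Z|\le C\|g_K\|_s^m\,n^{-1/2}\,\|G_{j_*}\|_{L^{r_1}\to L^{r_2}}\prod_{i\ne*}k_{j_i}^{-2/d}\prod_{i\in S'}\Big(\frac{k_{j_i}}n\Big)^{1/2}.\tag{4.7}$$

Condition on $\mu^0$. Then $Z$ is an average over tuples of points, one from each batch in $S$. Each summand is centered in each point separately, so distinct summands are uncorrelated. The second moment is therefore inversely proportional to the size of each batch. Replace each batch $i\in S'$ by a fresh batch of size $k_{j_i}$, and call the result $Z'$. Then
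$$\mathbb E[Z^2\mid\mu^0]=\mathbb E[Z'^2\mid\mu^0]\prod_{i\in S'}\frac{k_{j_i}}n.$$

Now fix every argument of $Z'$ except the one in slot $*$. By (3.2) and duality, $Z'=\langle G_{j_*}v,\mu^*-g_K\rangle$, where $\|v\|_{r_1}$ is at most $C$ times the product of the $L^s$ norms of the other arguments. The second moment over batch $*$ is at most
$$Cn^{-1}\|g_K\,G_{j_*}v\|_2^2\le Cn^{-1}\|g_K\|_s^2\,\|G_{j_*}v\|_{r_2}^2.$$
Average over the fresh batches using Lemma 4.3(ii), take the square root, and average over $\mu^0$ using (4.6). This proves (4.7).

**Case 1: $j_*=0$.** The last product in (4.7) equals $1$. Taking $s=q$ gives
$$\mathbb E|Z|\le C\Big(n^{-\frac12-\frac{2(m-1)}d}\log(2n)+n^{-\frac{q-m}q-\frac{2m}d}\Big)2^{-\frac2d\sum_ij_i}.$$
Since $d\ge4q$, the bracket is at most $Cn^{-2q/d}$. The last factor is summable over $\mathbf j$.

**Case 2: $j_*\ge1$.** Let $\kappa_1\le\dots\le\kappa_m$ be the numbers $k_{j_i}$ in increasing order. All are at least $n$, and $S'$ omits a slot where the largest occurs. So (4.7) and Lemma 4.3(i) give
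$$\mathbb E|Z|\le C\kappa^{-2/d}\,W,\qquad W=\|g_K\|_s^m\,n^{-m/2}\kappa_m^{\vartheta}(\kappa_1\cdots\kappa_{m-1})^{1/2}.$$
For $m=2$ take $s=q$. Then
$$W\le Cn^{-1}\kappa_2^{2/q-1/2}\kappa_1^{1/2}=C(\kappa/n^q)^{1/q}\lambda^{-(1/2-1/q)}.$$
For $m=3$ we have $3<q\le4$, and we take $s=6$. The truncation gives
$$\|g_K\|_6^3\le CK^{(6-q)/2}=Cn^{\frac{6-q}{4q-4}}\le Cn^{\frac32-\frac q3}.$$
The last comparison of exponents is equivalent to $(4q-9)(q-4)\le0$. Therefore
$$W\le Cn^{-q/3}(\kappa_1\kappa_2)^{1/2}\le C(\kappa/n^q)^{1/3}\lambda^{-1/6}.$$

For both values of $m$ we have shown $W\le C(\kappa/n^q)^\sigma\lambda^{-\tau}$, with $2/d<\sigma\le1/2$. Sum first over $\kappa\le n^q\lambda^\tau$, which is a geometric sum. By (3.4), the total is at most
$$Cn^{-2q/d}\sum_{\lambda=1,2,4,\dots}(1+\log\lambda)\lambda^{-\tau/2}\le Cn^{-2q/d}.\qquad\square$$

## 5. Examples

Assumption 2.1 holds and $R\ge R_0$ throughout this section.

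### 5.1. The sigmoid nonlinearity

The experiments of [6] use $f(t)=1/(1+e^{-t})$, for which $\alpha(f)=\infty$. In dimension $10$, the optimal exponent for an average is $\min\{1/2,p/5\}$. It equals $2/5$ for $L^2$ sources, and the rate $n^{-1/2}$ is attainable if and only if $p\ge5/2$. For $d\ge17$ no integrability assumption restores that rate, since $\mathcal R_n\asymp n^{-8/d}$ even for bounded sources.

### 5.2. A nonlinearity with a corner

The function $f(t)=t+\max\{t,0\}$ satisfies the hypotheses of [6] and has $\alpha(f)=1$. The optimal exponent is $2/d$ for every $p$. Here $|\mathsf D_a^Mf(-a)|=a$ for $M\ge2$, so the proof of Theorem 4.1(iv) applies to all large $n$.

On the other hand, Proposition 2.1(iv) and (4.6) give $\mathbb E\|U(\widehat w)-u_g\|_2\le Cn^{-2/d}$. The minimax error is thus $n^{-2/d+o(1)}$ in $L^2$, in every $H^{-s}$ with $s\ge0$, and for a single average. At the level of exponents, computing one average is as hard as recovering the whole solution in $L^2$.

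## 6. Discussion

For $L^p$ sources and independent samples, weakening the norm gives a dimension-free exponent only when the equation is linear. Smoothness of $f$ and integrability of $g$ both raise the exponent for averages, but each stops helping at the value $4$.

The lower bounds are worst-case statements over a ball, and the hard source may depend on $n$. They do not apply to smoother classes of sources, or to dependent sample points such as those of multilevel Picard methods [2]. The estimator (3.5) is not a Ritz minimizer. It uses the Green function and exact solves, and we have counted only its evaluations of $g$. In the regimes $2\alpha(f)/d$ and $2p/d$ we have determined the exponent, but not possible logarithmic factors.

## Appendix A

*Proof of Lemma 3.1.* For $q=1$ this is Proposition 2.1(iv). Let $q>1$, and put
$$u=U(w),\quad b_j=\frac{f^{(j)}(u)}{j!}\ \ (1\le j<q),\quad H=G^{b_1},\quad z=H\psi,\quad \Pi=\mathrm{Id}-Hb_1.$$
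The functions $b_j$ and $z$ are bounded, and $H$ and $\Pi$ are bounded on every $L^r$, all uniformly in $w$. Define, as far as $m<q$,
$$T_1(v_1)=\int\psi\,\Pi v_1,\qquad T_2(v_1,v_2)=-\int zb_2\,\Pi v_1\,\Pi v_2,$$
$$T_3(v_1,v_2,v_3)=-\int zb_3\,\Pi v_1\,\Pi v_2\,\Pi v_3+2\int zb_2\,\Pi v_1\,H(b_2\,\Pi v_2\,\Pi v_3).$$
Hölder's inequality gives (3.2).

Let $\varrho=\|\xi\|_q$, $v=\Pi\xi$, $e=U(w+\xi)-u$ and $y=f(u+e)-f(u)-b_1e$. Then $\|e\|_q+\|v\|_q\le C\varrho$. The equation $A(e-\xi)+b_1e+y=0$ gives
$$e=v-Hy,\qquad \Phi(w+\xi)-\Phi(w)=T_1(\xi)-\int zy.$$
For $1\le s\le\min\{q,2\}$ we have $|y|\le C|e|^s$, and hence
$$\|y\|_{q/s}+\|Hy\|_{q/s}\le C\varrho^s.\tag{A.1}$$
Taylor's theorem gives
$$\int zy=\sum_{2\le j<q}\int zb_je^j+O(\varrho^q).$$
This proves (3.3) for $q\le2$.

For $2<q\le3$, it suffices to note that, by (A.1),
$$\|e^2-v^2\|_1\le C\varrho\,\|Hy\|_{q/(q-1)}\le C\varrho^q.$$

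Let $3<q\le4$. Using (A.1) with $s=q-2$ and with $s=q/2$, we get
$$\|e^3-v^3\|_1\le C\varrho^q,\qquad\|e^2-v^2\|_{q/(q-1)}\le C\varrho^{q-1},\qquad\|Hy\|_2^2\le C\varrho^q.$$
Since $e^2=v^2-2vHy+(Hy)^2$, it follows that
$$\int zy=\int zb_2v^2-2\int zb_2v\,Hy+\int zb_3v^3+O(\varrho^q).$$
Finally, $|y-b_2e^2|\le C\min\{|e|^2,|e|^3\}\le C|e|^{q-1}$. Thus $\|y-b_2v^2\|_{q/(q-1)}\le C\varrho^{q-1}$. Replacing $Hy$ by $H(b_2v^2)$ therefore costs $O(\varrho^q)$, and (3.3) follows. □

*Proof of Lemma 4.1.* Since $Q$ is bounded on the ball, we may restrict attention to bounded estimators. Fix one, $\widehat Q$, and fix $g$ with $|g|\le V$.

Intersect $\Omega$ with a grid of mesh $h$. Give each cell an independent variable $\Theta$, uniform on $[-1,1]$. On that cell, let $\widetilde g=V$ where $g/V\ge\Theta$, and $\widetilde g=-V$ elsewhere. Then $\|\widetilde g\|_p\le R$ and $\mathbb E\widetilde g(x)=g(x)$.

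Given sample points in distinct cells, the values $\widetilde g(X_l)$ have exactly the law of the noisy model. The probability that two points share a cell tends to zero as $h\to0$.

For $\varphi\in L^2$, independence gives
$$\mathbb E\langle\widetilde g-g,\varphi\rangle^2\le4\|V\|_\infty^2h^d\|\varphi\|_2^2.$$
Since $G$ is compact and $\widetilde g-g$ is uniformly bounded, $\mathbb E\|G(\widetilde g-g)\|_2\to0$. By Proposition 2.1(iv), $\mathbb E|Q(\widetilde g)-Q(g)|\to0$.

The risk of $\widehat Q$ at $g$ in the noisy model is thus a limit of averages of its risks with exact samples, taken over sources in the ball. It is at most their supremum. □

*Proof of Lemma 4.3.* By (2.2) and Young's inequality, the norm in (i) is at most $C$ times the $L^{1/(1-\vartheta)}$ norm of $|x|^{2-d}$ on the set
$$\rho_j<|x|\le\min\{\rho_{j-1},\operatorname{diam}\Omega\}.$$
For $j\ge1$ this is at most $C\rho_j^{2-d\vartheta}$. For $j=0$ it is at most $C$, $C\log(2n)$ or $C\rho_0^{2-d\vartheta}$, according as $\vartheta$ is less than, equal to or greater than $2/d$. This proves (i).

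For (ii), write $k=k_j$. Since $s(d-2)>d$,
$$\sup_x\int G_j(x,y)^s\,dy\le Ck^{s-1-2s/d},\qquad s\ge2.\tag{A.2}$$
Rosenthal's inequality [19] states that independent centered variables satisfy
$$\mathbb E\Big|\sum_lZ_l\Big|^s\le C_s\Big(\sum_l\mathbb EZ_l^2\Big)^{s/2}+C_s\sum_l\mathbb E|Z_l|^s.$$
It gives
$$\mathbb E|G_j(\mu-g_K)(x)|^s\le C\Big(\frac1k\int G_j(x,y)^2g_K(y)^2\,dy\Big)^{s/2}+Ck^{1-s}\int G_j(x,y)^s|g_K(y)|^s\,dy.$$
Integrate in $x$. By (A.2) and the Schur test, the symmetric kernel $k^{-1}G_j(x,y)^2$ has norm at most $Ck^{-4/d}$ on $L^{s/2}$. So the first term contributes at most $Ck^{-2s/d}\|g_K\|_s^s$. By (A.2) and symmetry, the second term satisfies the same bound. □
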